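# A RELATIVE ERROR LIMIT THEOREM FOR REAL VALUED PROCESSES WITH SMALL, LIGHT-TAILED STEPS, AND SOME CONSEQUENCES FOR LEARNING MODELS

Claude

*Autonomous unpublished manuscript*

A real valued process $\{p_n\}$, not necessarily Markov, moves by steps of order $\theta$. Suppose that the scaled steps have bounded conditional exponential moments of all orders, and that the drift points inward at and beyond the ends of an interval $I$. Suppose also that within $I$ the steps go in both directions and have a smooth conditional generating function. It is shown that, for an explicit density $f_\theta$, every long-run distribution $F_\theta$ satisfies $\int_J dF_\theta/f_\theta=|J|+O(\theta)$, uniformly over intervals $J$ in a compact part of the interior of $I$. The order of the error is best possible, and the zeros of the drift may be numerous or degenerate. Additional lattice or non-arithmetic conditions give exact asymptotics for point or tail probabilities, including exponentially small ones. Linear, nonlinear and stimulus sampling models of learning are treated.

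## 1. *Introduction*

In a two-choice learning experiment, response $A_i$ is followed with probability $\pi_{ij}$ by an outcome that reinforces $A_j$. A model for the experiment represents the subject on trial $n$ by a number $p_n$, usually the probability of $A_1$, which changes by an amount of the order of a learning rate $\theta$. The long-run distribution $F_\theta$ of $p_n$ can seldom be computed. Norman and Graham [1968] proved that it is asymptotically normal on the scale $\theta^{1/2}$, provided that the drift has exactly one zero $\rho$ and has negative slope there. Their theorem does not give the order of magnitude of a small probability, and it does not apply when several equilibria compete.

The later results for processes of this kind fall mainly into two groups. The first concerns the central part of $F_\theta$. It includes extensions of the normal approximation [Norman, 1972; Chen, Mou & Maguluri, 2022], bounds on its error [Wang et al., 2026; Seo, 2026], a local version for lattice processes [Socoll & Barbour, 2009], and non-normal limits at a flat equilibrium [Zhang, Mao & Mukherjee, 2026]. For several hyperbolic equilibria, Li and Wu [2026] obtain a mixture of normal laws, whose weights are taken from the unknown $F_\theta$ itself. The second group describes all of $F_\theta$, but only to within factors $e^{o(1/\theta)}$ [Kifer, 1990; Freidlin & Wentzell, 2012; Azizian et al., 2024]. Many of these results hold in several dimensions. The theorem of this paper is one dimensional, and it determines central and remote probabilities alike to within factors that tend to 1.

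Put $Y_n=(p_{n+1}-p_n)/\theta$. Suppose that, for $p$ in an interval $I=[a,b]$,

$$E_\theta[e^{tY_n}\mid p_n=p]=G(p,t)+\theta G_1(p,t)+O(\theta^2),\tag{1}$$

where $G(p,\cdot)$ is the moment generating function of a distribution $Q_p$ that has mass on both sides of 0. The mean $W(p)$ of $Q_p$ is the *drift*. Let

$$H(p,t)=\frac{G(p,t)-1}{t}=\int Q_p(dy)\int_0^y e^{tu}\,du,\qquad H_1(p,t)=\frac{G_1(p,t)}{t}.$$

For real $t$ the derivative $H_t$ is positive, and $H(p,t)\to\pm\infty$ as $t\to\pm\infty$. Hence $H(p,\cdot)$ has exactly one real root $\lambda(p)$. Since $H(p,0)=W(p)$, this root has the sign of $-W(p)$. Define

$$h(p)=H_t(p,\lambda(p)),\qquad \beta(p)=\frac{H_1(p,\lambda(p))+\tfrac12\lambda'(p)H_{tt}(p,\lambda(p))}{h(p)}.\tag{2}$$

Let $U$ be the primitive of $\lambda$ whose minimum on $I$ is 0, and set

$$A(p)=\frac1{h(p)}\exp\int_a^p\beta(x)\,dx,\qquad f_\theta(p)=Z_\theta^{-1}A(p)e^{-U(p)/\theta}.\tag{3}$$

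The constant $Z_\theta$ makes $f_\theta$ a probability density on $I$. The corresponding distribution is denoted $\hat F_\theta$.

The relative error theorem of Section 3, called RET below, assumes (1) with smooth coefficients, bounded exponential moments of all orders for the $Y_n$, and inward drift at and beyond $a$ and $b$. Its principal assertion is that

$$\int_J\frac{F_\theta(dp)}{f_\theta(p)}=|J|+O(\theta),\tag{4}$$

uniformly over intervals $J$ in a compact subset of $(a,b)$, where $|J|$ is the length of $J$. Nothing is assumed about the zeros of $W$ in $(a,b)$, and $F_\theta$ need not have a density. If $y$ is the right endpoint of $J$, integration by parts turns (4) into

$$|F_\theta(J)-\hat F_\theta(J)|\le C\theta\Big(f_\theta(y)+\int_J|f_\theta'(p)|\,dp\Big).\tag{5}$$

Thus the error is exponentially small wherever $f_\theta$ is. Two further parts of RET resolve $F_\theta$ on the scale of a single step, under a non-arithmetic condition and a lattice condition respectively.

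The assumptions on the steps are stronger than the moment conditions of Norman and Graham, so RET does not contain their theorem in its full generality. Some additional information about the steps is unavoidable. Section 2.2 gives two processes with identical first and second conditional moments that settle at different equilibria.

Expressions of the form (3) are familiar from formal WKB calculations [Kubo, Matsuo & Kitahara, 1973; Knessl et al., 1985; Assaf & Meerson, 2017]. They can be checked directly for birth and death chains, and their analogues have been proved for diffusions [Sheu, 1986; Mikami, 1988]. What is new here, so far as we know, is the estimate (4) for general steps and drift, together with its refinements. The closest rigorous work in method is that of Borovkov and Korshunov [1996] and Denisov, Korshunov and Wachtel [2013]. They find the tail at infinity of the stationary distribution of one fixed chain, using exponential changes of measure and, in the latter paper, harmonic functions. Our proof uses an approximately harmonic function and discrete forms of two classical tools for diffusions, the scale function and Tanaka's formula.

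## 2. *Some Corollaries of* RET

At a zero $\rho$ of $W$ we have $\lambda(\rho)=0$, and $2h(\rho)$ is the second moment of $Q_\rho$. If $W'(\rho)<0$, differentiation of $H(p,\lambda(p))=0$ shows that

$$\sigma^2=1/\lambda'(\rho)=h(\rho)/|W'(\rho)|$$

is the variance in the theorem of Norman and Graham. The symbol $\sim$ means that a ratio tends to 1.

### 2.1 *The Four-Operator Linear Model*

In this model [Bush & Mosteller, 1955], $A_1$ has probability $p_n$, and $Y_n=c_{ij}(\delta_{1j}-p_n)$ when $A_i$ is made and $A_j$ is reinforced. Assume that $c_{11},c_{22}\ge0$ and that $c_{12},c_{21},\pi_{12},\pi_{21}$ are positive. With $q=1-p$, equation (1) holds exactly with $G_1=0$ and

$$G(p,t)=p\pi_{11}e^{tc_{11}q}+p\pi_{12}e^{-tc_{12}p}+q\pi_{21}e^{tc_{21}q}+q\pi_{22}e^{-tc_{22}p}.$$

The drift is a polynomial of degree at most two with $W(0)>0>W(1)$. It therefore has a single zero $\rho$ in $(0,1)$, and $W'(\rho)<0$. The hypotheses of RET hold whenever $0<a<\rho<b<1$. Moreover, $Q_p$ is non-arithmetic when $c_{21}q/(c_{12}p)$ is irrational, so part (B) of RET applies. Put

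$$r(x)=\operatorname{sgn}(x-\rho)\sqrt{2U(x)},\qquad B(x)=\frac{A(x)r(x)}{\sigma A(\rho)\lambda(x)},\qquad B(\rho)=1.$$

These functions are smooth on $(0,1)$ and do not depend on the choice of $I$. Let $\Phi$ be the standard normal distribution function.

**Corollary 1.** *For this model, uniformly for $x$ in compact subsets of $[\rho,1)$,*

$$F_\theta((x,1])\sim B(x)\,[1-\Phi(\theta^{-1/2}r(x))]$$

*and*

$$F_\theta((x,1])=[1-\Phi(\theta^{-1/2}r(x))]\,[1+O(\theta^{1/2}+x-\rho)].$$

*In particular, for every fixed $x\in(\rho,1)$,*

$$F_\theta((x,1])\sim\Big(\frac{\theta}{2\pi}\Big)^{1/2}\frac{A(x)}{\sigma A(\rho)\lambda(x)}\,e^{-U(x)/\theta}.$$

To prove this, take $b$ to the right of the compact set. In the coordinate $r$, the density of $\hat F_\theta$ is proportional to $Be^{-r^2/2\theta}$. The function $B$ is positive and Lipschitz, and the mean excess of a standard normal variable over a nonnegative level is bounded. Hence

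$$\hat F_\theta((x,b])=B(x)[1-\Phi(\theta^{-1/2}r(x))][1+O(\theta^{1/2})].$$

The first assertion now follows from part (B), and the third follows from the first.

Since $U$ increases on $[\rho,b]$, (5) and the tail bound in part (A) show that the two tails at $x$ differ by $O(\theta f_\theta(x))$. By the usual bound on Mills' ratio,

$$\theta f_\theta(x)\le C\theta^{1/2}e^{-r(x)^2/2\theta}\le C'(\theta^{1/2}+r(x))[1-\Phi(\theta^{-1/2}r(x))].$$

As $r(x)$ and $B(x)-1$ are $O(x-\rho)$, the second assertion follows.

Left tails are obtained by interchanging the responses. The case $x-\rho=O(\theta^{1/2})$ gives Corollary 1 of Norman and Graham. For fixed $x$ the result is an analogue of the theorem of Bahadur and Rao [1960] on independent summands.

### 2.2 *Models with Several or Degenerate Equilibria*

Suppose that, in the preceding model, $A_1$ is made with probability $R(p_n)$, where $R$ is a smooth, strictly increasing map of $[0,1]$ onto itself. RET still applies when $a$ and $b$ are close to 0 and 1. But $W$ may now have several zeros, and they may be degenerate. The next corollary covers such models.

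**Corollary 2.** *Assume hypotheses* (i)–(iii) *of* RET. *Let $\rho\in(a,b)$, and suppose that $W(p)\sim-v(p-\rho)^{2k-1}$ as $p\to\rho$, where $v>0$ and $k$ is a positive integer. Put $u=v/(2kh(\rho))$. Let $J\subset(a,b)$ be a compact interval that has $\rho$ in its interior and contains no other zero of $W$. Then*

$$F_\theta(J)\sim 2\,\Gamma\Big(1+\frac1{2k}\Big)Z_\theta^{-1}A(\rho)\,(\theta/u)^{1/(2k)}e^{-U(\rho)/\theta}.$$

*Under $F_\theta$ conditioned on $J$, the law of $(p-\rho)\theta^{-1/(2k)}$ converges to the law with density proportional to $\exp(-ux^{2k})$.*

*If the minimum of $U$ is attained exactly at $\rho_1,\dots,\rho_m$, and $W'(\rho_j)<0$ for each $j$, then $F_\theta$ converges to the distribution that gives $\rho_j$ the mass*

$$A(\rho_j)\sigma_j\Big/\sum_l A(\rho_l)\sigma_l,\qquad \sigma_j^2=h(\rho_j)/|W'(\rho_j)|.$$

Indeed, $\lambda(p)\sim-W(p)/h(\rho)$, so $U(p)-U(\rho)\sim u(p-\rho)^{2k}$. Within $J$, the function $U$ is monotone on each side of $\rho$. Thus the error in (5) is $O(\theta f_\theta(\rho))$ for every subinterval of $J$, whereas $\hat F_\theta(J)$ is of order $\theta^{1/(2k)}f_\theta(\rho)$. Laplace's method gives the first two assertions. It gives the third when combined with the last statement of part (A). Note that the conditional limit holds even if $F_\theta(J)$ is exponentially small.

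The first two conditional moments do not determine which equilibrium is selected. Let $W$ be smooth and odd, with $|W|\le1/8$. Let it be positive on $(0,1)$, negative on $(1,\infty)$, and constant for large $p$. Consider the Markov chain on $\theta\mathbb Z$ that moves by $2\theta$ with probability $(1+W(p))/6$, moves by $-\theta$ with probability $(1-2W(p))/3$, and otherwise stays put. It is positive recurrent by Foster's criterion, and RET applies with $I=[-2,2]$. Its step has conditional mean $\theta W(p)$ and second moment $\theta^2$. The same is true of the mirror image $\{-p_n\}$.

For $z=e^{\lambda(p)}$, the equation $H=0$ becomes

$$z(z+1)/2=(1-2W)/(1+W).$$

The left side is at least $z^{3/2}$. Therefore

$$U(1)-U(-1)=\int_0^1[\lambda(p)+\lambda(-p)]\,dp\le\frac23\int_0^1\log\frac{1-4W^2}{1-W^2}\,dp<0.$$

The chain thus concentrates at $1$ as $\theta\to0$, while its mirror image concentrates at $-1$.

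### 2.3 *The Component Model with Fixed Sample Size*

Here $p_n$ is the fraction of $N$ stimulus elements conditioned to $A_1$, a sample of fixed size $s$ is drawn on each trial, and $\theta=1/N$ [Estes, 1959]. If $j$ of the sampled elements are conditioned to $A_1$, then $Y_n=s-j$ with probability $\gamma_j=(j\pi_{11}+(s-j)\pi_{21})/s$, and $Y_n=-j$ otherwise. Expansion of the hypergeometric probabilities in powers of $\theta$ gives (1) with

$$G(p,t)=\sum_{j=0}^s\binom sj p^jq^{s-j}\big[\gamma_je^{t(s-j)}+(1-\gamma_j)e^{-tj}\big].$$

The function $G_1$ is the same sum with its $j$th term multiplied by $\binom s2-\binom j2/p-\binom{s-j}2/q$.

The conditional mean of $Y_n$ is exactly $W(p)=s(\pi_{21}-(\pi_{12}+\pi_{21})p)$, which vanishes at $\rho=\pi_{21}/(\pi_{12}+\pi_{21})$. If $0<\pi_{12},\pi_{21}<1$ and $0<p<1$, then $Q_p$ has atoms at $1$ and $-1$. Hence part (C) of RET applies whenever $0<a<\rho<b<1$. Since $U$ and $A$ are smooth, Laplace's method gives $Z_\theta=\sigma A(\rho)(2\pi\theta)^{1/2}[1+O(\theta)]$. This proves the following.

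**Corollary 3.** *If $0<\pi_{12},\pi_{21}<1$, then, uniformly over multiples $x$ of $1/N$ in a compact subset of $(0,1)$,*

$$F_{1/N}(\{x\})=\frac{A(x)}{A(\rho)}\,\frac{e^{-NU(x)}}{(2\pi N\sigma^2)^{1/2}}\,[1+O(1/N)].$$

## 3. *A General Relative Error Theorem*

Let $\theta$ range over a subset of $(0,1]$ that accumulates at 0. For each $\theta$, let $\{p_n\}$ be a real valued process. A *long-run distribution* $F_\theta$ is any probability distribution that is a weak limit point of the averages of the laws of $p_1,\dots,p_n$ as $n\to\infty$. One exists if the state space is bounded. Limit distributions, and stationary distributions of Markov chains, are special cases. Suppose that one has been chosen for each $\theta$.

For $p\in I=[a,b]$, let $Q_p$ be a distribution that gives positive mass to both $(0,\infty)$ and $(-\infty,0)$. Let $W(p)$ be its mean, and let $G(p,t)=\int e^{ty}Q_p(dy)$ be finite for all complex $t$. Let $G_1(p,t)$ be real for real $t$, with $G_1(p,0)=0$. Assume that $G$, $\partial_pG$, $\partial_p^2G$, $G_1$ and $\partial_pG_1$ are continuous on $I\times\mathbb C$ and entire in $t$.

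By Cauchy's formula and the implicit function theorem, $\lambda$ and $h$ are then of class $C^2$, and $\beta$ and $A$ are of class $C^1$. A distribution is called *arithmetic* if it is concentrated on $d\mathbb Z$ for some $d>0$.

**Relative Error Theorem.** *Suppose that the following hold with probability* 1, *with constants that do not depend on $n$ or $\theta$.*

(i) *For every $R>0$, $E_\theta[e^{R|Y_n|}\mid p_n]\le C_R$.*

(ii) *For every $R>0$ and all complex $t$ with $|t|\le R$,*
$$\big|E_\theta[e^{tY_n}\mid p_n]-G(p_n,t)-\theta G_1(p_n,t)\big|\le C_R\theta^2\quad\text{when }p_n\in I.$$

(iii) *$W(a)>0>W(b)$, and for some $\eta>0$ the mean $E_\theta[Y_n\mid p_n]$ is at least $\eta$ when $p_n<a$ and at most $-\eta$ when $p_n>b$.*

*Let $K$ be a compact subinterval of $(a,b)$. Then the following hold as $\theta\to0$.*

(A) *The estimate* (4) *holds uniformly over intervals $J\subset K$. For each fixed $x<b$ close enough to $b$, $F_\theta((x,\infty))=O(\theta f_\theta(x))$, and the analogous bound holds for the left tail near $a$. The distribution functions of $F_\theta$ and $\hat F_\theta$ differ by $O(\theta^{1/2})$, uniformly on the line.*

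(B) *Suppose that $Q_p$ is non-arithmetic for a dense set of $p\in I$. Then $F_\theta(J_\theta)\sim\hat F_\theta(J_\theta)$ for all intervals $J_\theta\subset K$ with $|J_\theta|/\theta\to\infty$. If $Q_p$ is also non-arithmetic at each zero of $W$ in $K$, it suffices that $\liminf|J_\theta|/\theta>0$. In either case $F_\theta((x,\infty))\sim\hat F_\theta((x,\infty))$ uniformly for $x\in K$, and similarly for left tails.*

(C) *Suppose instead that for each $\theta$ the process is confined to a translate of $\theta\mathbb Z$, and that the support of each $Q_p$ generates the group $\mathbb Z$. Then $F_\theta(\{x\})=\theta f_\theta(x)[1+O(\theta)]$ uniformly over the points $x\in K$ of that translate.*

In the proof, $\theta$ is small and is omitted from $F$, $f$ and $Z$. The letters $c$ and $C$ denote positive constants independent of $\theta$, which may change from line to line. A quantity is *negligible* if it is $O(e^{-R/\theta})$ for every $R$. It remains negligible when multiplied by $e^{C/\theta}$.

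The first lemma reduces the problem to a single step.

**Lemma 1.** *There are random variables $X$ and $Y$ such that $X$ and $X'=X+\theta Y$ both have law $F$. Write $P_w$ and $E_w$ for conditioning on $X=w$. For $F$-almost all $w$,*

$$E_we^{R|Y|}\le C_R\quad\text{for all }R>0,\tag{6}$$

$$E_w\int_0^Yu^je^{tu}\,du=\partial_t^j(H+\theta H_1)(w,t)+O(\theta^2)\quad\text{if }a<w<b,\tag{7}$$

*where $j=0,1,2$ and $t$ ranges over any bounded subset of $\mathbb C$. After $\eta$ is decreased, $W\ge\eta$ on $[a,a+\eta]$, $W\le-\eta$ on $[b-\eta,b]$, and*

$$E_wY\ge\eta\ \text{ if }w<a+\eta,\qquad E_wY\le-\eta\ \text{ if }w>b-\eta.\tag{8}$$

*Proof.* By Cauchy's estimates, (ii) gives $E_\theta[Y_n\mid p_n]=W(p_n)+O(\theta)$ when $p_n\in I$. Thus, with a smaller $\eta$, the assertions about $W$ hold and the inequalities in (iii) extend to $p_n<a+\eta$ and $p_n>b-\eta$.

Average the laws of $(p_n,Y_n)$ along the subsequence that defines $F$. These averages are tight by (i). Let $(X,Y)$ have a limit point as its law. Shifting the time index changes an average of $n$ laws by at most $1/n$ on any set, so $X'$ has law $F$.

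For continuous $\varphi\ge0$ with compact support in $(a,b)$, hypothesis (ii) gives

$$\big|E_\theta\big[\varphi(p_n)\{e^{tY_n}-G(p_n,t)-\theta G_1(p_n,t)\}\big]\big|\le C_R\theta^2E_\theta\varphi(p_n).$$

This inequality survives averaging. It also survives passage to the limit, because (i) supplies uniform integrability. Hence the bound in (ii) holds for $E_we^{tY}$ at almost all $w\in(a,b)$, first for a countable dense set of $t$. The same argument gives (6) and (8), and continuity then extends the bound to all $t$. Division by $t$ and Cauchy's estimates yield (7). Q.E.D.

Statements involving $P_w$ will refer only to those $w$ for which Lemma 1 holds. Since $X$ and $X'$ have the same law,

$$E[g(X')-g(X)]=0\tag{9}$$

for bounded measurable $g$. Truncation and dominated convergence extend (9) to Lipschitz $g$.

If $\theta\to0$ and $w\to w_0$ with $w\in(a,b)$, then (7) and the continuity theorem show that the law of $Y$ under $P_w$ converges to $Q_{w_0}$. By (6), expectations of continuous functions of exponential growth converge as well. Since $I$ is compact and each $Q_p$ charges both half-lines, it follows that for some $c>0$

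$$P_w(Y>2c)\ge c,\qquad P_w(Y<-2c)\ge c\qquad(a<w<b).\tag{10}$$

We next construct a scale on which the process has almost no drift. Extend $\lambda$ and $\beta$ to compactly supported functions on the line, of classes $C^2$ and $C^1$, and extend $U$ so that $U'=\lambda$. Put

$$\tau(x)=\exp\Big(\frac{U(x)}\theta-\int_a^x\beta\Big),\qquad T(x)=\int_a^x\tau,\qquad \tau_w(u)=\frac{\tau(w+\theta u)}{\tau(w)}.$$

Then $\tau\le e^{C/\theta}$, so $T$ is increasing and Lipschitz. Also $\log\tau_w(u)=\int_0^u(\lambda-\theta\beta)(w+\theta v)\,dv$. Hence $|\log\tau_w(u)|\le C|u|$ and, uniformly in $w$ and $u$,

$$\tau_w(u)=e^{\lambda(w)u}\big[1+\theta\big(\tfrac12\lambda'(w)u^2-\beta(w)u\big)\big]+O(\theta^2e^{C|u|}).\tag{11}$$

For $a<w<b$, (6), (7) and (11) give

$$E_w\int_0^Y\tau_w(u)\,du=H+\theta\big(H_1+\tfrac12\lambda'H_{tt}-\beta H_t\big)+O(\theta^2),$$

where $H$, its derivatives and $H_1$ are evaluated at $(w,\lambda(w))$. The first two terms vanish by the definitions of $\lambda$ and $\beta$. Thus

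$$E_w[T(X')-T(X)]=O(\theta^3\tau(w))\qquad(a<w<b).\tag{12}$$

Say that the step *crosses* $x$ if $X\le x<X'$ or $X'\le x<X$. Define

$$\ell(x)=E\big[\,|T(X')-T(x)|\,;\ \text{the step crosses }x\big],\qquad \Lambda=\theta^{-2}\sup_{a<x<b}\ell(x).$$

The number $\Lambda$ is finite because $T$ is Lipschitz. Let $\mu$ be the measure on $(a,b)$ given by

$$\mu(dw)=\tau(w)h(w)F(dw)=\frac{F(dw)}{Zf(w)}.$$

The next lemma is the main step. It shows that $\ell$, which is a local average of $\mu$, is nearly constant.

**Lemma 2.** *Uniformly over intervals $J\subset(a,b)$ and points $x\in(a,b)$,*

$$\mu(J)\le C\Lambda(|J|+\theta),\qquad \ell(x)=\theta^2\Lambda[1+O(\theta)].\tag{13}$$

*Proof.* Conditioning on $X$ gives

$$\ell(x)=\theta\int\tau(w)\,\kappa_w\Big(\frac{x-w}\theta\Big)F(dw),\tag{14}$$

where

$$\kappa_w(z)=E_w\Big[\Big|\int_z^Y\tau_w(u)\,du\Big|\,;\ 0\le z<Y\text{ or }Y\le z<0\Big].$$

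By (6), for every $R$ and almost all real $w$,

$$0\le\kappa_w(z)\le C_Re^{-R|z|}.\tag{15}$$

By (10), $\kappa_w(z)$ is bounded away from 0 for $|z|\le c$ and $a<w<b$. So (14) shows that the $\mu$-mass within distance $c\theta$ of any $x\in(a,b)$ is at most $C\ell(x)/\theta\le C\Lambda\theta$. Covering $J$ by such neighborhoods proves the first assertion.

Inspection of the possible orders of $X$, $X'$ and $x$ shows that the random variable whose mean defines $\ell(x)$ equals

$$(T(X')-T(x))^+-(T(X)-T(x))^+-(T(X')-T(X))\,1\{X>x\}.$$

The difference of the first two terms has mean 0 by (9). Therefore

$$\ell(x)=-E[T(X')-T(X)\,;\,X>x].\tag{16}$$

For $a<x<y<b$, it follows from (12) and the first assertion that

$$\ell(y)-\ell(x)=E[T(X')-T(X)\,;\,x<X\le y]=O\big(\theta^3\mu((a,b))\big)=O(\theta^3\Lambda).$$

Since the supremum of $\ell$ on $(a,b)$ is $\theta^2\Lambda$, the second assertion follows. Q.E.D.

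Summing the first bound in (13) over intervals of length $\theta$ gives

$$\int e^{-|x-w|/\theta}\mu(dw)\le C\Lambda\theta\quad\text{for all }x.\tag{17}$$

We shall also use the following consequence of Fubini's theorem, valid for measurable $\varphi$ of at most exponential growth:

$$\int\kappa_w(z)\varphi(z)\,dz=E_w\int_0^Y\tau_w(u)\int_0^u\varphi(z)\,dz\,du.\tag{18}$$

**Lemma 3.** *$\Lambda\ge c$. For fixed $x\in(b-\eta,b)$, $F((x,\infty))\le C\Lambda\theta e^{-U(x)/\theta}$. For fixed $x\in(a,a+\eta)$, the same bound holds for $F((-\infty,x])$.*

*Proof.* The derivation of (16) also applies with the identity function in place of $T$. Moreover $EY=0$ by (9). Hence

$$E[Y;X\le x]=-E[Y;X>x]\le E\big[\,|Y|\,;\,|Y|\ge|x-X|/\theta\big]\le C_R\int e^{-R|x-w|/\theta}F(dw).$$

By (8), the left side is at least $\eta$ times the tail probability in question. The part of the last integral over $w\notin(a,b)$ is $O(e^{-cR/\theta})$.

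On $(a,b)$ we have $F(dw)=A(w)e^{-U(w)/\theta}\mu(dw)$. If $R\ge1+\sup|\lambda|$, (17) therefore bounds the remaining part by $C\Lambda\theta e^{-U(x)/\theta}$. Thus the stated bounds hold up to an added term $O(e^{-cR/\theta})$.

Since $U\ge0$ on $I$, (13) gives $F((a,b))\le C\Lambda$. Adding the two tails, we get $1\le C\Lambda+o(1)$, so $\Lambda\ge c$. As $U$ is bounded, the added term can now be absorbed by taking $R$ large. Q.E.D.

**Lemma 4.** *$\Lambda Z=1+O(\theta)$.*

*Proof.* The function $U$ is strictly decreasing on $[a,a+\eta]$ and strictly increasing on $[b-\eta,b]$. It therefore has an interior minimum, and $Z\ge c\theta^{1/2}$.

Choose a smooth function $\chi$ with values in $[0,1]$ and compact support in $(a,b)$, equal to 1 on $[a+\eta/2,b-\eta/2]$. Then $U\ge c$ on the rest of $I$. Together with Lemma 3, this gives

$$\int\chi f\,dx=1+O(\theta),\qquad E\chi(X)=1+O(\Lambda e^{-c/\theta})=1+O(\theta\Lambda Z).\tag{19}$$

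Let $g=\chi/h$, extended by 0 outside $I$, so that $g/\tau=Z\chi f$. Evaluate $\theta^{-2}\int(\ell g/\tau)\,dx$ once by (13) and once by (14). The result is

$$\Lambda Z[1+O(\theta)]=\int F(dw)\int\frac{\kappa_w(z)}{\tau_w(z)}\,g(w+\theta z)\,dz.$$

By (15), replacing $g(w+\theta z)$ by $g(w)$ costs $O(\theta)$. For $a<w<b$, (18), (11) and (7) give

$$\int\frac{\kappa_w(z)}{\tau_w(z)}\,dz=E_w\int_0^Y\!\!\int_0^ue^{\lambda(w)(u-z)}\,dz\,du+O(\theta)=D(w)+O(\theta),$$

where $D(w)=\int_0^1H_t(w,v\lambda(w))\,dv>0$. Thus

$$\Lambda Z[1+O(\theta)]=E[(\chi D/h)(X)]+O(\theta).\tag{20}$$

Since $H(w,\lambda(w))=0$, we have $W=-\lambda D$. Also $h-D=\lambda D_2$, where $D_2(w)=\int_0^1vH_{tt}(w,v\lambda(w))\,dv$. It follows that

$$\chi D/h=\chi+W\psi,\qquad \psi=\chi D_2/(Dh).$$

The function $\psi$ is Lipschitz and has compact support in $(a,b)$. Applying (9) to a primitive of $\psi$ gives $E[\psi(X)Y]=O(\theta)$. By (7), $E[(W\psi)(X)]=O(\theta)$ as well. The lemma now follows from (19) and (20). Q.E.D.

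The last lemma is needed only for part (B). It uses the theorem of Choquet and Deny [1960] in this form: if $Q$ is a distribution on the line, and a bounded, uniformly continuous function $u$ satisfies $u(x)=\int u(x+y)Q(dy)$ for all $x$, then every point of the support of $Q$ is a period of $u$.

**Lemma 5.** *Let $\theta\to0$ along a sequence, and let $x_\theta\to w_0\in(a,b)$. Let $m_\theta$ be the image of the measure $F(dw)/(\theta f(w))$ on $(a,b)$ under the map $z=(w-x_\theta)/\theta$. Then $m_\theta$ converges vaguely to Lebesgue measure in each of these cases:*

(a) *$Q_{w_0}$ is non-arithmetic;*

(b) *$W(w_0)\ne0$, and $Q_p$ is non-arithmetic for a dense set of $p$.*

*Proof.* By Lemmas 2 and 4, the $m_\theta$-masses of unit intervals are uniformly bounded. Pass to a subsequence with a vague limit $m$. The estimate (4), which is derived below from Lemmas 1–4 alone, gives $m(J)=|J|+O(1)$ for bounded intervals $J$. So it suffices to show that $m$ is a multiple of Lebesgue measure.

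Write $\lambda_0=\lambda(w_0)$ and $Q^*(dy)=e^{\lambda_0y}Q_{w_0}(dy)$. This is a probability distribution, with mean $G_t(w_0,\lambda_0)=\lambda_0h(w_0)$.

We first derive an identity that will be used twice. Let $V$ be an open interval about $w_0$ with closure in $(a,b)$. Let $\zeta$ be a bounded, Lipschitz, complex valued function on the line with $G(w,\zeta(w))=1$ on $V$. Let $\chi$ be smooth, compactly supported in $V$, and equal to 1 near $w_0$.

Let $\varphi$ be continuous, constant near $-\infty$, and zero near $+\infty$. If $\varphi$ has compact support, put $q(z)=e^{-|z|}$. Otherwise put $q(z)=\min(1,e^{-Rz})$, with $R=1+\sup|\zeta-\lambda|$. In both cases $|\varphi(z+y)|\le Cq(z)e^{C|y|}$.

Apply (9) to

$$g(w)=\chi(w)\,\varphi(z)\exp\Big(\theta^{-1}\int_{x_\theta}^w\zeta\Big),\qquad z=(w-x_\theta)/\theta.$$

Since $|g|\le e^{C/\theta}$, the event $X\notin V$ makes a negligible contribution by (6). For $w\in V$,

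$$\chi(w+\theta Y)\exp\Big(\theta^{-1}\int_w^{w+\theta Y}\zeta\Big)=\chi(w)e^{\zeta(w)Y}+O(\theta e^{C|Y|}),$$

and $E_we^{\zeta(w)Y}=1+O(\theta)$. Put $\Pi(w)=\exp\big(\theta^{-1}\int_{x_\theta}^w(\zeta-\lambda)\big)$. Substitute $F(dw)=\theta f(w)m_\theta(dz)$ and divide by $\theta Z^{-1}e^{-U(x_\theta)/\theta}$. This yields

$$\int A\chi\Pi\;E_w\big[e^{\zeta(w)Y}\{\varphi(z+Y)-\varphi(z)\}\big]\,dm_\theta=O\Big(\theta\int|\Pi|\,q\,dm_\theta\Big)+o(1),\tag{21}$$

where both integrals are over $w\in V$.

The integrand on the left is $O(e^{-|z|})$. This follows from (6), because $|\Pi|\le e^{C|z|}$ and because $\varphi(z+Y)\ne\varphi(z)$ forces $|Y|\ge|z|-C$. The integrand also converges uniformly for bounded $z$, by the remark preceding (10). Hence, if the right side of (21) tends to 0, then

$$\iint e^{(\zeta(w_0)-\lambda_0)z}\,e^{\zeta(w_0)y}\{\varphi(z+y)-\varphi(z)\}\,Q_{w_0}(dy)\,m(dz)=0.\tag{22}$$

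First take $\zeta=\lambda$ and let $\varphi$ have compact support. Then $\Pi=1$ and the right side of (21) tends to 0. Equation (22), applied to the translates of $\varphi$, shows that $u(x)=\int\varphi(z+x)m(dz)$ satisfies the Choquet–Deny equation for $Q^*$. Thus $m$ is invariant under the closed group generated by the support of $Q_{w_0}$. This settles case (a).

It remains to treat case (b) when that group is $d\mathbb Z$. Reflecting the line if necessary, assume $\lambda_0>0$. Let $\xi$ be a nonzero multiple of $2\pi/d$. Then

$$G(w_0,\lambda_0+i\xi)=1,\qquad G_t(w_0,\lambda_0+i\xi)=\lambda_0h(w_0)\ne0.$$

The implicit function theorem gives a $C^1$ root $\zeta(w)$ of $G(w,\zeta)=1$ near $w_0$, with $\zeta(w_0)=\lambda_0+i\xi$. Take $V$ so small that $\lambda>0$, $\operatorname{Re}\zeta>0$ and $\operatorname{Im}\zeta\ne0$ on its closure. Extend $\zeta$ by constants outside $V$.

On $V$ we have $1=|G(w,\zeta)|\le G(w,\operatorname{Re}\zeta)$, whereas $G(w,t)<1$ for $0<t<\lambda(w)$. Therefore $\operatorname{Re}\zeta\ge\lambda$. Equality at $w$ forces $\exp(iy\operatorname{Im}\zeta(w))=1$ for $Q_w$-almost all $y$, so that $Q_w$ is arithmetic. Hence the continuous function $\operatorname{Re}\zeta-\lambda$ has a positive integral over every nondegenerate subinterval of $V$.

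Now let $\varphi=1$ on $(-\infty,0]$ and $\varphi=0$ on $[1,\infty)$. Fix $\delta>0$, and divide $\theta\int|\Pi|q\,dm_\theta$ into three parts. The region $w\ge x_\theta$ contributes $O(\theta)$ by the choice of $R$. On $[w_0-\delta,x_\theta]$ we have $|\Pi|\le1$, so this region contributes at most $C\delta+o(1)$. On the rest of $V$, $|\Pi|\le e^{-c(\delta)/\theta}$ with $c(\delta)>0$. Since $\delta$ is arbitrary, the right side of (21) tends to 0, and (22) becomes

$$\int Q^*(dy)\int e^{i\xi z}\{\varphi(z+y)-\varphi(z)\}\,m(dz)=0.$$

The measure $e^{i\xi z}m(dz)$ has period $d$. For $y\in d\mathbb Z$, the inner integral therefore telescopes to $-(y/d)\int_{[0,d)}e^{i\xi z}m(dz)$. Since $Q^*$ has nonzero mean, this Fourier coefficient vanishes. All nonconstant Fourier coefficients of the periodic measure $m$ thus vanish, and $m$ is a multiple of Lebesgue measure. Q.E.D.

*Proof of* RET. *Part* (A). Integrate (14) over an interval $J\subset K$ and use (13):

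$$\Lambda|J|[1+O(\theta)]=\int\tau(w)F(dw)\int\kappa_w(z)1_J(w+\theta z)\,dz.$$

By (15), the contribution of $w\notin(a,b)$ is negligible. It is thus $O(\theta\Lambda)$ by Lemma 3.

For $a<w<b$, (18), (11) and (7) give $\int\kappa_w(z)\,dz=h(w)+O(\theta)$. If $x$ and $y$ are the endpoints of $J$, (15) then shows that the inner integral is

$$1_J(w)[h(w)+O(\theta)]+O\big(e^{-|x-w|/\theta}+e^{-|y-w|/\theta}\big).$$

By (13) and (17), $\mu(J)=\Lambda[|J|+O(\theta)]$. Multiplying by $Z$ and using Lemma 4, we obtain (4). The tail bounds follow from Lemmas 3 and 4.

For the last assertion, note that $\theta f\le C\theta/Z\le C\theta^{1/2}$ and $\theta|f'|\le(|\lambda|+C\theta)f$. Since $\lambda(a)<0<\lambda(b)$, integration by parts gives

$$\int_I\lambda^2f\,dp\le\theta Z^{-1}\int_I(\lambda A)'e^{-U/\theta}\,dp=O(\theta).$$

By the Schwarz inequality, the right side of (5) is therefore $O(\theta^{1/2})$. Choose $K$ with its ends close to $a$ and $b$. Then both distributions give mass $O(\theta^{1/2})$ to its complement, and the assertion follows.

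*Part* (B). Fix $R>0$. Consider a sequence of intervals $J_\theta\subset K$ with $R\theta\le|J_\theta|\le2R\theta$, whose left endpoints $x_\theta$ converge to some $w_0$. Uniformly for bounded $z$,

$$f(x_\theta+\theta z)/f(x_\theta)\to e^{-\lambda(w_0)z}.$$

If Lemma 5 applies at $w_0$, then $F(J_\theta)/\hat F(J_\theta)\to1$. If it does not, then $W(w_0)=0$ and $\lambda(w_0)=0$. In that case (4) shows that the ratio differs from 1 by at most $C/R+o(1)$, where $C$ does not depend on $R$.

By compactness, the bound $C/R+o(1)$ holds uniformly over all intervals in $K$ of these lengths. Every longer interval is a disjoint union of such intervals and inherits the bound. Letting $R\to\infty$ proves the first assertion. Under the hypothesis of the second assertion, Lemma 5 applies at every point of $K$. The term $C/R$ is then absent, and $R$ may be taken arbitrarily small.

For the tails, fix $b_0<b_1$ in $(b-\eta,b)$, both to the right of $K$. The first assertion, applied in a larger compact interval, gives $F((x,b_1])\sim\hat F((x,b_1])$ uniformly for $x\in K$. Both distributions give mass $O(\theta f(b_1))$ to $(b_1,\infty)$, whereas $\hat F((b_0,b_1])\ge cf(b_1)$. This proves the result for right tails. Left tails are treated in the same way.

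*Part* (C). Now $X$ lies in the given lattice and $Y$ is an integer. Fix a lattice point $x\in K$, and write $\lambda=\lambda(x)$ and $w_j=x+\theta j$. Put $m(j)=\mu(\{w_j\})/(\theta\Lambda)$ if $w_j\in(a,b)$, and $m(j)=0$ otherwise. By (13), $0\le m\le C$. By Lemma 4, it suffices to prove that $m(0)=1+O(\theta)$.

For integers $l$, define

$$k(l)=\frac1{h(x)}\int\Big|\int_l^ye^{\lambda u}\,du\Big|\,1\{0\le l<y\text{ or }y\le l<0\}\,Q_x(dy).$$

This is $O(e^{-R|l|})$ for every $R$. Fourier inversion of $E_we^{tY}-G(x,t)$ along the segments $\operatorname{Re}t=\pm R$, $|\operatorname{Im}t|\le\pi$, gives

$$|P_w(Y=y)-Q_x(\{y\})|\le C_R(\theta+|w-x|)e^{-R|y|}\qquad(a<w<b).$$

Together with (11), this implies

$$\kappa_w(l)/h(w)=k(l)+O\big((\theta+|w-x|)e^{-|l|}\big).$$

Let $K'\subset(a,b)$ be a compact interval containing $K$ in its interior. Evaluate (14) at a point $w_l\in K'$, discard the negligible contribution from outside $(a,b)$, and use (13). We obtain

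$$(k*m)(l)=1+O(\theta(1+|l|)),\tag{23}$$

where $*$ denotes convolution on $\mathbb Z$. If $w_l\notin K'$, then $\theta|l|\ge c$, and (23) holds because its left side is bounded.

It remains to invert the convolution. Let $\omega=e^{i\xi}$ with $0<|\xi|\le\pi$, and let $\alpha=\int_0^1e^{\lambda u}du$. For a fixed integer $y$, summation of geometric series gives

$$\sum_{0\le l<y\ \text{or}\ y\le l<0}\omega^l\Big|\int_l^ye^{\lambda u}\,du\Big|=\frac{\alpha\omega\,[(e^\lambda\omega)^y-1]}{(\omega-1)(e^\lambda\omega-1)}-\frac1{\omega-1}\int_0^ye^{\lambda u}\,du.$$

The last term has $Q_x$-mean 0. Therefore

$$\hat k(\xi)=\sum_lk(l)e^{il\xi}=\frac{\alpha\omega\,[G(x,\lambda+i\xi)-1]}{h(x)(\omega-1)(e^\lambda\omega-1)}.$$

Write $G(x,t)-1=tH(x,t)$ and let $\xi\to0$. This gives $\hat k(0)=1$, also when $\lambda=0$. Next, $G(x,\lambda+i\xi)$ is the characteristic function of the distribution $e^{\lambda y}Q_x(dy)$, whose support generates $\mathbb Z$. It differs from 1 for $0<|\xi|\le\pi$. So $\hat k$ has no real zeros.

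The function $\hat k$ is entire and periodic in $\xi$, and jointly continuous in $(x,\xi)$. By compactness, $1/\hat k$ is analytic and bounded in a strip about the real axis, uniformly for $x\in K$. Its Fourier coefficients $\tilde k(l)$ are consequently $O(e^{-c|l|})$. They sum to 1, and $\tilde k*k$ is the unit mass at 0. By (23),

$$m(0)=\sum_l\tilde k(-l)(k*m)(l)=1+O(\theta).$$

Q.E.D.

The error $O(\theta)$ in (4) cannot be replaced by $o(\theta)$. In the component model, the open interval between two adjacent states has length $\theta$ and probability 0. The same model shows that the non-arithmetic hypothesis cannot be dropped from part (B). By part (C), an atom at a fixed positive distance to the right of $\rho$ carries a nonvanishing fraction of the tail that begins there.

Finally, Norman and Graham [1968] raised the possibility of omitting from their theorem the assumption that $V(p,\theta)=O(\theta)$ for every $p$. Here $V$ and $M$ are smooth functions that give the conditional mean and second moment of a step. The assumption cannot simply be omitted. On $[-1,1]$, for $\theta\le1/4$, let a chain have the two states $1/(2+2\theta)\pm\theta$ and change state with probability $(1+\theta)/2$. One may take

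$$V(p,\theta)=\tfrac12-(1+\theta)p,\qquad M(p,\theta)=2\theta^2(1+\theta).$$

Since $(\partial/\partial\theta)V(p,0)=-p$, all their other hypotheses hold with $\rho=0$. But $F_\theta$ concentrates at $1/2$.
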